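# HOW MANY UNIFORMS DOES A LEAST FAVOURABLE LIKELIHOOD NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a location model whose density is an ε-contamination of a fixed density by an arbitrary scale mixture of symmetric uniforms. We ask how many uniforms are needed to obtain the exact bounds on a posterior expectation. For $n$ distinct observations with smallest spacing $\delta$, and for every prior, it is enough to use mixing distributions with at most $R/\delta+O(n^2)$ atoms in each interval $(0,R]$. For the class of all symmetric unimodal densities ($\epsilon=1$) the bound is $\lceil R/\delta\rceil+\binom n2$. If $n\ge3$ and $R/\delta>16n^3$, some data and priors require $\lceil R/\delta\rceil+\binom{n-3}2-2$ atoms. For the probability of a bounded set, with distinct data, a normal base density and a flat prior, an explicit finite number of uniforms suffices. One tie can destroy the reduction: in an example with $\epsilon=1$, three observations and a normal prior, every maximizing density is a hyperbolic secant near its mode. For $\epsilon=1$, proper priors and bounded functions, we also show that Shyamalkumar's $N$-exchangeable bounds do not depend on $N$. They are exact for $n=2$ and can be almost vacuous for every $n\ge3$.

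KEY WORDS: Likelihood robustness, ε-contamination, Symmetric unimodal, Finite support, Exchangeability.

## 1 Introduction

A global robustness analysis usually rests on a reduction theorem, which replaces a nonparametric class by a small subclass having the same posterior bounds. Such theorems are plentiful for classes of priors, since a posterior expectation is a ratio of linear functionals of the prior. Sivaganesan & Berger (1989), for instance, show that a symmetric unimodal contaminant of the prior may be taken to be a single uniform.

Less is known for classes of likelihoods. Lavine (1991) lets the sampling density vary separately at each parameter value, which gives up the location structure. Owhadi, Scovel & Sullivan (2015) obtain reductions for classes defined by finitely many generalized moments, and Di Noia, Ruggeri & Mira (2024) study local sensitivity to distortions of the likelihood. The classical reduction of Hoeffding (1955) requires that the laws of independent variables can be varied separately, so it does not apply to identically distributed errors.

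Our starting point is Shyamalkumar (1996), who keeps the location structure and contaminates the error density by an arbitrary symmetric unimodal density. The posterior expectation is then a ratio of integrals against $M^n$, where $M$ is the mixing distribution of the uniforms. He observes that all i.i.d. laws are extreme, so that the usual convexity argument gives nothing, and he computes outer bounds from finitely exchangeable laws instead. Yet in his first example two uniforms reach the bound in the limit, and in his second three uniforms come close to it numerically. This suggests asking whether a reduction exists after all, and how many uniforms it needs. We know of no earlier result on this question.

The answer depends on the spacing of the data. Let the $n$ observations be distinct, with smallest spacing $\delta$. Theorem 3.1 shows that every likelihood function in the class is a positive mixture of likelihood functions whose mixing distributions are discrete, with consecutive atoms more than $\delta$ apart, save for $O(n^2)$ exceptions. The mixture does not involve the prior, so the reduction remains valid when the prior also varies over a class.

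Theorem 3.2 shows that both the spacing $\delta$ and the order $n^2$ are right in the worst case over data and priors. In particular, for $\epsilon=1$, $n\ge3$ and $R/\delta>16n^3$, the worst-case number of atoms needed in $(0,R]$ is
$$R/\delta+n^2/2+O(n).$$
Thus no bound in terms of $n$ alone is possible, in contrast with the $n$ atoms that suffice for maximum likelihood in mixture models (Lindsay, 1983). For $\epsilon<1$ we do not determine the coefficient of $n^2$; our two bounds give $1/2$ and $7/2$.

The reduction rests on the following fact. Although the likelihood has degree $n$ in the density, it is affine in the values of the density on a short interval of radii, provided the interval contains no half-distance between two observations. We use this freedom to delete atoms at random without changing the expected likelihood. Deleting atoms along a direction in which a polynomial is affine is the device of Motzkin & Straus (1965), and the mean-preserving random moves resemble those of Deville & Tillé (2004).

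Section 4 gives a reduction to finitely many atoms that covers Shyamalkumar's second example. It also shows what a tie can do, and explains why the exchangeable bound was exact in his first example.

## 2 Notations

The data are $\mathbf x=(x_1,\dots,x_n)$, with $n\ge2$. We put
$$\Delta=\{|x_i-x_j|:i<j\},\qquad p=|\Delta|\le\tbinom n2,\qquad \delta=\min\Delta .$$

Fix $0<\epsilon\le1$ and a finite-valued probability density $b$. Let $U_\alpha(y)=(2\alpha)^{-1}1\{|y|\le\alpha\}$. For a probability $M$ on $(0,\infty)$, define
$$q_M=\int U_\alpha\,M(d\alpha),\qquad f_M=(1-\epsilon)b+\epsilon q_M,\qquad L_M(\theta)=\prod_{i=1}^n f_M(x_i-\theta),$$
with the convention $0\cdot\infty=0$. By Khintchine's theorem, the $q_M$ are versions of all the symmetric unimodal densities. The *jump measure* of $M$ is $\mu(d\alpha)=M(d\alpha)/(2\alpha)$, so that $q_M(r)=\mu[r,\infty)$ for $r\ge0$.

For a σ-finite prior $\pi$ we write
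$$E_M(g\mid\mathbf x)=\frac{\int gL_M\,d\pi}{\int L_M\,d\pi},$$
and $P_M(A\mid\mathbf x)$ when $g=1_A$. Extrema are taken over those $M$ for which both integrals converge absolutely and the denominator is positive.

By $\#_M(R)$ we denote the number of support points of $M$ in $(0,R]$. We call $M$ *discrete* if this number is finite for every $R$, in which case $\mu$ is finite. A *step* of a discrete $M$ is an interval $(a,a']$ between consecutive atoms. It is *short* if $a'-a\le\delta$. A set $S\subset[0,\infty)$ is *thin* if, for every $\theta$, at most one index $i$ has $|x_i-\theta|\in S$.

## 3 Main Results

Throughout this section the observations are distinct. Two lemmas prepare the reduction.

**Lemma 3.1** *An interval $I\subset[0,\infty)$ is thin if it misses $\Delta/2$ and any two of its points differ by less than $\delta$. If $I$ and $I'$ are thin, and $I'$ misses $I+d$, $I-d$ and $d-I$ for all $d\in\Delta$, then $I\cup I'$ is thin.*

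PROOF. Let $r=|x_i-\theta|$, $r'=|x_j-\theta|$ and $d=|x_i-x_j|$, where $i\ne j$. Then either $|r-r'|=d\ge\delta$ or $(r+r')/2=d/2$. Both assertions follow. □

**Lemma 3.2** *Let $0=c_0<c_1<\cdots$ tend to infinity, include all points of $\Delta/2$, and satisfy $c_{k+1}-c_k\le\delta$. For every $M$ there is a random probability $M'$, supported on at most one point of $(0,c_1)$ and at most two points of each $[c_k,c_{k+1})$, $k\ge1$, such that $EL_{M'}(\theta)=L_M(\theta)$ for all $\theta$.*

PROOF. We make independent changes in the cells of positive mass. In $(0,c_1)$, move all the $M$-mass to one point, drawn from the normalized restriction of $M$. This changes $q_M$ only on $[0,c_1)$ and preserves it in expectation.

For the other cells, recall that a law with a finite mean is a mixture of laws on at most two points, each with that same mean (Kallenberg, 2002, Chapter 14). Apply this to the normalized restriction of $\mu$ to $[c_k,c_{k+1})$, and replace the restriction by a randomly drawn component with the same total mass. The $\mu$-mass of the cell is preserved, and so is its $M$-mass $\int2\alpha\,d\mu$. Hence $q_M$ changes only on $(c_k,c_{k+1})$, and it is again preserved in expectation.

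By Lemma 3.1 the sets $[0,c_1)$ and $(c_k,c_{k+1})$ are thin. For fixed $\theta$, each random choice therefore affects at most one factor of $L_{M'}(\theta)$. The factors are independent and nonnegative, and their expectations are the factors of $L_M(\theta)$. □

From now on put
$$s=p\quad\text{if }\epsilon=1,\qquad s=7p+1\quad\text{if }\epsilon<1 .$$

**Theorem 3.1** *Let the observations be distinct. For every $M$ there are a random discrete probability $\widetilde M$ with at most $s$ short steps, and a random variable $Z\in(0,\infty)$, such that*
$$L_M(\theta)=E\big[Z\,L_{\widetilde M}(\theta)\big]\qquad\text{for all }\theta. \tag{1}$$
*If $\epsilon<1$, then $Z=1$. In either case $\#_{\widetilde M}(R)\le\lceil R/\delta\rceil+s$ for all $R>0$.*

PROOF. By Lemma 3.2 we may assume that $M$ is discrete. Write $q=q_M$. If there are more than $s$ short steps, we make the following move, always breaking ties by taking the leftmost choice.

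*Choice of a direction.* Consider the leftmost $s+1$ short steps. At most $p$ of them meet $\Delta/2$, and the others are thin by Lemma 3.1. If $\epsilon=1$, take a thin one $I$ and put $h=1_I$.

If $\epsilon<1$, at least $6p+2$ of these steps are thin. Let $I$ be the shortest of the thin ones. An interval of length $|I|$ meets at most two of them, since otherwise it would contain the middle one together with points on both sides. The $3p$ intervals $I+d$, $I-d$, $d-I$, with $d\in\Delta$, therefore meet at most $6p$ of them. By Lemma 3.1 there is a step $I'\ne I$ among them such that $I\cup I'$ is thin. Put $h=1_I/|I|-1_{I'}/|I'|$.

*The move.* Adding $t1_{(a,a']}$ to $q$ transfers $\mu$-mass $t$ from $a$ to $a'$. Thus $q+th$ has jump measure $\mu+t\nu$, where $\nu$ is a nonzero signed measure of total mass zero on the endpoints of the chosen steps. The values of $t$ with $\mu+t\nu\ge0$ form a compact interval $[t_-,t_+]$ with $t_-<0<t_+$. At either end, one of those atoms disappears.

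Choose $t\in\{t_-,t_+\}$ with mean zero, and replace $q$ by $q+th$. Since $h$ vanishes off a thin set, the likelihood at each $\theta$ is affine in $t$, so its expectation is unchanged. If $\epsilon<1$, then $\int h=0$ and $q$ remains a density. If $\epsilon=1$, we leave $q$ and the likelihood unnormalized for the moment.

*Passage to the limit.* Repeat the move as long as there are more than $s$ short steps. This gives jump measures $\mu_0=\mu,\mu_1,\dots$, all with the same total mass; the sequence is eventually constant if the procedure stops. For each atom $a$, the sequence $\mu_k\{a\}$ is a bounded martingale. Call its limit $\mu_\infty\{a\}$, so that $E\mu_\infty=\mu$.

By Fatou's lemma the total mass of $\mu_\infty$ is at most that of $\mu$. The expectations agree, so the masses agree almost surely. Each bounded interval contains only finitely many atoms, and hence $\mu_k[r,\infty)\to\mu_\infty[r,\infty)$ for all $r$. By bounded convergence, the likelihood formed from $\mu_\infty$ has expectation $L_M$.

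The variable $m=\int2\alpha\,d\mu_\infty$ is positive and has mean one. If $\epsilon<1$, Fatou's lemma gives $m\le1$, and so $m=1$ almost surely. In both cases (1) holds with $\widetilde M(d\alpha)=2\alpha\,\mu_\infty(d\alpha)/m$ and $Z=m^n$.

*Counting.* Suppose that $\widetilde M$ had $s+1$ short steps, all inside some $(0,R]$. Every $\mu_k$ has all the atoms of $\widetilde M$, so it too would have $s+1$ short steps inside $(0,R]$. The procedure would then never stop, and every move would delete an atom in $(0,R]$, which is impossible. Finally, at most $\lceil R/\delta\rceil-1$ steps inside $(0,R]$ are longer than $\delta$. This gives the bound on $\#_{\widetilde M}(R)$. □

**Corollary 3.1** *Let the observations be distinct. For every prior and every $g$, the supremum and infimum of $E_M(g\mid\mathbf x)$ are unchanged if $M$ is required to be discrete with at most $s$ short steps. An extremum that is attained is attained by such an $M$.*

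PROOF. Let $\rho=E_M(g\mid\mathbf x)$. By (1) and Fubini's theorem, the integrals defining $E_{\widetilde M}(g\mid\mathbf x)$ converge absolutely almost surely, and the denominator is positive with positive probability. Moreover,
$$E\Big[Z\int(g-\rho)L_{\widetilde M}\,d\pi\Big]=0 .$$
So some realization has posterior expectation at least $\rho$, and some realization has posterior expectation at most $\rho$. □

For the converse we use a theorem of Bose & Chowla (1962): for every prime $P$ there are $P$ integers in $[1,P^3]$ whose sums of three terms, repetitions allowed, are all different apart from the order of the terms. By Bertrand's postulate there are therefore at least $n$ such integers in $[1,8n^3]$.

**Theorem 3.2** *Let $n\ge3$ and $\lambda>16n^3$. If $\epsilon<1$, assume that $b$ is continuous and positive at $0$. There are $n$ distinct observations, a finitely supported prior, a half-line $A$ and a number $\gamma>0$ with the following property. Whenever $P_M(A\mid\mathbf x)$ is within $\gamma$ of its supremum,*
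$$\#_M(\lambda\delta)\ \ge\ \lceil\lambda\rceil+\tbinom{n-3}2-2 .$$
*If such an $M$ is discrete, it has at least $\binom{n-3}2$ short steps.*

PROOF. We begin with $\epsilon=1$.

*The data.* Let $K=\lceil\lambda\rceil-1$ and $m=n-3$. Choose $0<\eta<1/4$ so small that $\delta=1-2\eta$ satisfies $K\le\lambda\delta$. Choose positive integers $z_1<\dots<z_m\le K/2$ with distinct sums of three terms. The observations are
$$0,\quad\delta,\quad 2K+2z_1,\ \dots,\ 2K+2z_m,\quad 8K .$$
Their smallest spacing is $\delta$.

The differences $H=z_j-z_i$, $i<j$, are distinct, and form a set $\mathcal H\subset\{1,\dots,K-1\}$ of size $\binom m2$. For such an $H$ put $\theta_H=2K+z_i+z_j$. Two observations are at distance $H$ from $\theta_H$. The other $m-2$ members of the middle group are at distances
$$e(H,l)=|2z_l-z_i-z_j|,\qquad l\ne i,j .$$
These integers are less than $K$ and do not belong to $\mathcal H\cup\{0\}$. Indeed, the contrary would give $2z_l+z_a=z_i+z_j+z_{a'}$ for some $a,a'$, and the left side contains $z_l$ at least twice while the right side contains it at most once.

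*Bounds on the likelihood.* Let $q\ge0$ be any nonincreasing function on $(0,9K]$ with $q(8K)>0$, and put $L(\theta)=\prod_iq(|x_i-\theta|)$. Define
$$c=q(4K)^{n-1}q(8K),\qquad u=q/q(4K),$$
and, for $1\le k\le K$ and $H\in\mathcal H$,
$$u_k=u(k-\eta),\qquad u_k'=u(k-1+\eta),\qquad v_H=u(H).$$
Then $u_k'\ge u_k\ge1$ and $v_H\le u_H$. Monotonicity of $q$ gives
$$\begin{aligned}
L(8K+k-\eta)&\le c\,u_k, & L(8K+H)&\le c\,v_H,\\
L(k-\eta)&\ge c\,u_ku_k', & L(\theta_H)&\ge c\,v_H^2\prod_l u'_{e(H,l)+1}, \qquad L(4K)\ge c .
\end{aligned}\tag{2}$$

Put $y_k=K+2-k$ and $w_H=y_H-\frac12$. Let $q_0$ equal $y_k$ on $(k-1-\eta,\,k-\eta]\cap(0,\infty)$, except that it equals $w_H$ on $(H-\eta,H]$ for $H\in\mathcal H$. Let $q_0$ equal $1$ on $(K-\eta,9K]$ and $0$ beyond. This function is nonincreasing. Because $e(H,l)\notin\mathcal H$, it gives equality throughout (2), with $u_k=u_k'=y_k$ and $v_H=w_H$.

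*The prior.* For a number $W\ge2$, take prior masses proportional to the following weights.

| Point | $8K+k-\eta$ | $8K+H$ | $k-\eta$ | $\theta_H$ | $4K$ |
|---|---|---|---|---|---|
| Weight | $2Wy_k$ | $2w_H$ | $W$ | $\prod_l y_{e(H,l)+1}^{-1}$ | $W\sum_k y_k^2+\sum_H w_H^2$ |

Let $A=(8K,\infty)$, and let $\Omega(q)$ be the posterior odds of $A$. By (2), $\Omega(q)\le S_+/S_-$, where
$$S_+=2W\sum_k y_ku_k+2\sum_Hw_Hv_H,\qquad S_-=W\sum_k(u_ku_k'+y_k^2)+\sum_H(\tau_Hv_H^2+w_H^2),$$
and $\tau_H=\prod_l\big(u'_{e(H,l)+1}/y_{e(H,l)+1}\big)$. Also $\Omega(q_0)=1$. Functions with $q(8K)=0$ give $A$ no posterior mass and can be ignored.

*Nearly optimal densities.* Suppose that $\Omega(q)\ge1-W^{-2}$, so that
$$(1-W^{-2})S_-\le S_+ . \tag{3}$$
In what follows, constants do not depend on $q$ or $W$. From (3) we get $\sum u_ku_k'\le C\sum u_k$. Since $u_k'\ge u_k\ge1$, all of $u_k,u_k',v_H,\tau_H$ are bounded. Hence $S_-=O(W)$, and (3) yields
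$$S_--S_+=W\sum_k\big[(u_k-y_k)^2+u_k(u_k'-u_k)\big]+\sum_H\big[(v_H-w_H)^2+(\tau_H-1)v_H^2\big]\le \frac{C'}{W}.$$
The second sum is bounded, and the terms of the first are nonnegative. So $u_k,u_k'\to y_k$ and $\tau_H\to1$ as $W\to\infty$, uniformly over such $q$. The same inequality then gives $v_H\to w_H$ uniformly. Fix $W$ so large that $u_k$ and $u_k'$ differ from $y_k$, and $v_H$ from $w_H$, by less than $1/4$.

The function $q$ is then strictly decreasing along the $K+\binom m2$ points $k-\eta$ and $H$. Its jump measure consequently has at least $K+\binom m2-1$ support points in $(0,K]$. Moreover $q(H-\eta)>q(H)>q(H+\eta)$, so a discrete $M$ has a short step inside each of the disjoint intervals $[H-\eta,H+\eta)$. Since the supremum of the odds is at least $1$, the theorem follows for $\epsilon=1$.

*The case $\epsilon<1$.* Multiply the data, the prior support and $A$ by $\sigma>0$, and put $q^\sigma(r)=(1-\epsilon)b(0)+\epsilon q_M(\sigma r)$. As $\sigma\to0$, the ratio $f_M(\pm\sigma r)/q^\sigma(r)$ tends to $1$ uniformly in $M$ and in $0<r\le9K$. The posterior odds are therefore $(1+o(1))\,\Omega(q^\sigma)$, uniformly in $M$.

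If $q_M(\sigma r)$ is proportional to $q_0(r)$, then $q^\sigma$ is proportional to $q_0+O(\sigma)$, and the odds tend to $1$. Thus, for a small fixed $\sigma$, every nearly optimal $M$ has $\Omega(q^\sigma)\ge1-W^{-2}$. The preceding argument applies to $q^\sigma$, which decreases exactly where $q_M(\sigma\,\cdot)$ does. □

## 4 Application to Bayesian Robustness

Corollary 3.1 still allows infinitely many atoms running off to infinity. In the usual credible set problem they can be merged.

**Theorem 4.1** *Let the observations be distinct, and let $B$ be a compact interval of length $\ell$ containing them and the Borel set $A$. Suppose that $b$ is bounded, symmetric and nonincreasing on $[0,\infty)$. Suppose also that the prior has a bounded density which is nondecreasing to the left of $B$ and nonincreasing to the right of $B$. Then the infimum of $P_M(A\mid\mathbf x)$ is unchanged if $M$ is restricted to at most $\lceil\ell/\delta\rceil+s+1$ support points in all. For the supremum, one more point suffices.*

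PROOF. Start with a discrete $M$ as in Corollary 3.1, and write $q=q_M$. A change of $q$ beyond radius $\ell$ does not affect the likelihood on $B$, and so affects only the denominator of $P_M(A\mid\mathbf x)$. We may assume $\mu[\ell,\infty)>0$.

For the infimum, move the mass $\mu[\ell,\infty)$ to its barycentre $a$. The result is a density $q'$ which agrees with $q$ on $[0,\ell]$. The difference $q'-q$ is nonnegative on $(\ell,a]$, nonpositive beyond $a$, and has integral zero. Let $f_t$ and $L_t$ correspond to $(1-t)q+tq'$, and write $\pi(\cdot)$ for the prior density. Then
$$\frac d{dt}\int L_t\,d\pi=\epsilon\int_\ell^\infty(q'-q)(r)\,\Psi_t(r)\,dr,\qquad \Psi_t(r)=\sum_i\sum_\pm\pi(x_i\pm r)\prod_{j\ne i}f_t(x_j-x_i\mp r).$$
For $r>\ell$, every factor in $\Psi_t$ is bounded, nonnegative and nonincreasing in $r$. Replacing $\Psi_t(r)$ by $\Psi_t(r)-\Psi_t(a)$ leaves the integral unchanged and makes the integrand nonnegative. So the denominator does not decrease, and only one atom remains in $[\ell,\infty)$.

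For the supremum we may assume $P_M(A\mid\mathbf x)>0$. Move the mass $\mu[\ell,\infty)$ to $\ell$. This truncates $q$ and does not increase the denominator. Restore the missing probability by one atom at $\alpha$. Since $n\ge2$ and the densities are bounded, this last change alters the likelihood by $O(1/\alpha)$ in $L^1(\pi)$. Now let $\alpha\to\infty$. □

**Example 1:** Shyamalkumar's second example has a standard normal $b$, $\epsilon=0.1$, a flat prior, and the usual 95% interval as $A$. Theorem 4.1 applies to each of his data sets. For $\mathbf x=(-1,-0.5,0.5,1)$ we have $A=(-0.98,0.98)$ and may take $\ell=2$. With so few observations it is better to use Lemma 3.2 directly, with the points
$$0,\ 0.25,\ 0.5,\ 0.75,\ 1,\ 1.5,\ 2,\ 2.5,\ \dots$$
This leaves at most 11 atoms below $2$, and the proof of Theorem 4.1 merges all the others into one. The infimum over the nonparametric class is therefore exactly the infimum over mixtures of 12 uniforms. □

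The next example shows that Theorem 3.1 and its corollary can fail when two observations coincide.

**Example 2:** Let $\epsilon=1$, $\mathbf x=(0,4,4)$ and $A=(-1,0)$, and let the prior have the standard normal density $\phi$. Put
$$\psi(r)=\phi(4-r)+\phi(4+r)=2e^{-8}\phi(r)\cosh4r,$$
and define $t>0$ and a function $y$ by
$$t^2\int_0^1\frac{\phi^2}{\psi}=\int_1^3\phi,\qquad y(r)=\frac{t\phi(r)}{\psi(r)}=\frac{te^8}{2\cosh4r}.$$
We claim that $\sup_MP_M(A\mid\mathbf x)=1/(2+2t)$, that the supremum is attained, and that every maximizing density is proportional to $\operatorname{sech}4r$ on $(0,1)$. Moreover, mixtures of a bounded number of uniforms cannot approach the supremum.

Here $L(\theta)=q(|\theta|)\,q(|4-\theta|)^2$. If $q(4)=0$, then $L$ vanishes on $A$. Otherwise multiply $q$ by a constant so that $q(4)=1$, and write $z(r)=q(4+r)\in[0,1]$. Then
$$\int_AL\phi=\int_0^1\phi\,qz^2\le\int_0^1\phi\,qz .$$
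Keeping only $\theta\in(0,1)$, $(1,3)$, $(3,4)$ and $(4,5)$, we also have
$$\int_{A^c}L\phi\ \ge\ \int_1^3\phi+\int_0^1\big[\phi(r)q+\phi(4-r)q^2+\phi(4+r)q^2z\big]dr\ \ge\ \int_0^1\big[\psi y^2+z(\phi q+\psi q^2)\big].$$
The last step uses $\int_0^1\psi y^2=\int_1^3\phi$. Since $t\phi=\psi y$, it follows that
$$D:=\int_{A^c}L\phi-(1+2t)\int_AL\phi\ \ge\ \int_0^1\psi\,\big[z(q-y)^2+(1-z)y^2\big]\ \ge\ 0. \tag{4}$$
Hence $P_M(A\mid\mathbf x)\le1/(2+2t)$.

Equality holds throughout when $q$ equals $y$ on $[0,1]$, $1$ on $(1,5]$, and $0$ beyond. This function is nonincreasing provided $y(1)\ge1$. Now $\int_1^3\phi>0.15$ and $\int_0^1\phi(r)\operatorname{sech}4r\,dr<0.4\,\pi/8<0.16$. So $t>1.3e^{-4}$, and indeed $y(1)>1$.

Finally, take any sequence along which the posterior probability tends to its supremum, so that $D=o(\int_AL\phi)$. By (4) and the Cauchy–Schwarz inequality, $\int_AL\phi\le C(1+\sqrt D)$, and hence $D\to0$. By (4) again, $z\to1$ and $q\to y$ in measure on $(0,1)$. Since $q$ is monotone and $y$ is continuous, $q\to y$ pointwise on $(0,1)$. Taking a constant sequence identifies the maximizers on that interval. Since $y$ is strictly decreasing, the number of support points must tend to infinity along any maximizing sequence. □

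We turn to the exchangeable bounds. For $N\ge n$, Shyamalkumar's upper bound $V_N$ is the supremum, over $(\alpha_1,\dots,\alpha_N)\in(0,\infty)^N$, of the posterior expectation of $g$ computed from a symmetrized likelihood. When $\epsilon=1$, that likelihood is
$$\sum_\sigma\prod_{i=1}^nU_{\alpha_{\sigma(i)}}(x_i-\theta), \tag{5}$$
where $\sigma$ runs over the injections of $\{1,\dots,n\}$ into $\{1,\dots,N\}$. His Theorem 3.2 gives $V_N\to\sup_ME_M(g\mid\mathbf x)$ when the numerator and denominator are bounded functions of $(\alpha_1,\dots,\alpha_n)$ and the denominator is bounded away from zero. The last hypothesis fails for $\epsilon=1$, and the next theorem shows that the conclusion can fail as well. Zeros cause a related obstruction in Pólya's theorem on positive forms; see Castle, Powers & Reznick (2011).

**Theorem 4.2** *Let $\epsilon=1$, let the prior be proper, and let $g$ be bounded.*

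*(a) $V_N=V_n$ for all $N\ge n$.*

*(b) If $n=2$, then $V_2=\sup_ME_M(g\mid\mathbf x)$, and mixtures of two uniforms give the same supremum.*

*(c) For every $n\ge3$ and $\gamma>0$ there are distinct observations, a three-point prior and a half-line $A$ such that $\sup_MP_M(A\mid\mathbf x)<\gamma$, whereas for $g=1_A$ we have $V_N>1-\gamma$ for all $N\ge n$.*

PROOF. (a) The function (5) is a sum of functions of the same form with $N=n$, so $V_N\le V_n$. Conversely, append $N-n$ copies of $a$ to $(\alpha_1,\dots,\alpha_n)$. The added terms of (5) tend to zero uniformly as $a\to\infty$.

(b) Each $L_M$ is a positive mixture of functions (5), so $V_2$ is an upper bound. For the reverse inequality, put $d=|x_1-x_2|$, and let $r\le r'$ be the distances from $\theta$ to the observations. Then $r'\ge d/2$ and $r=|r'-d|$. For scales $\alpha\le\beta$, the function (5) is proportional to
$$1\{r\le\alpha,\ r'\le\beta\}+1\{r'\le\alpha\}.$$
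It suffices to obtain each summand as a uniform limit of multiples of likelihoods with at most two atoms. The second summand is a multiple of the likelihood of $U_\alpha$. If $\alpha\ge d/2$, the first equals $1\{r'\le\min(\beta,d+\alpha)\}$, which also comes from one uniform. If $\alpha<d/2$, take $q$ proportional to $1_{[0,\beta]}+C1_{[0,\alpha]}$. Since $r'>\alpha$, its likelihood is proportional to $1\{r'\le\beta\}\big(C^{-1}+1\{r\le\alpha\}\big)$. Now let $C\to\infty$.

(c) Take the observations $0,2,12$ together with $n-3$ distinct negative numbers. Give the points $14,1,6$ prior masses proportional to $1,t,t^{-3}$, and let $A=(13,\infty)$. For every nonincreasing $q\ge0$,
$$\big[q(14)q(12)q(2)\big]^2\le\big[q(1)^2q(11)\big]\big[q(6)^2q(4)\big].$$
The negative observations are farther from $14$ than from $1$ or $6$, so $L_M(14)^2\le L_M(1)L_M(6)$. Hence $tL_M(1)+t^{-3}L_M(6)\ge2L_M(14)/t$, and $P_M(A\mid\mathbf x)\le t/2$.

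On the other hand, take $\alpha_i=|x_i-14|$ in (5). After multiplication by $\prod_i2\alpha_i$, its value is at least $1$ at $\theta=14$ and at most $n!$ at $\theta=1$. At $\theta=6$ it is zero, because one scale equals $2$ and no observation is within $2$ of $6$. Thus $V_n\ge1/(1+n!\,t)$. Take $t$ small and apply (a). □

Shyamalkumar's first example has $\epsilon=1$ and two observations, so its exactness is an instance of part (b).
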